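# Positive curvature lets gradient descent converge to strict saddles with steps below 1/L

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, gradient descent avoids the strict saddles of a function with $L$-Lipschitz gradient for every step size below $1/L$. Along geodesics of a positively curved manifold, the known intervals are shorter. We show that this loss is real: a compact manifold retains the full interval if and only if its sectional curvature is nonpositive. On spheres, and on all simply connected compact symmetric spaces, the guarantee holds exactly up to
$$\alpha L=\tfrac2\pi\arctan\tfrac\pi2=0.639\ldots$$
Beyond that value, a nondegenerate saddle can attract an open set.

We also find exact thresholds for several matrix retractions, dimension-free intervals on Stiefel manifolds, and a retraction that restores the full interval whenever curvature is bounded above.

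## 1 Introduction

Let $f$ be $C^2$ on a Euclidean space, with $L$-Lipschitz gradient. Gradient descent with any step size $\alpha<1/L$ *avoids strict saddles*: the initial points from which it converges to a critical point with a negative Hessian eigenvalue form a set of measure zero (Lee et al., 2016; Panageas and Piliouras, 2017).

Muşat and Boumal (2025, §5–6) study this guarantee for Riemannian gradient descent (RGD) with a retraction $R$,
$$x_{t+1}=R_{x_t}(-\alpha\operatorname{grad}f(x_t)).$$
With the exponential map, they recover the interval $(0,1/L)$ on Hadamard manifolds. Under positive curvature they obtain less: $\alpha\le 0.4/L$ on spheres, and an interval of length about $1/(2L\sqrt p)$ on the Stiefel manifold $\mathrm{St}(n,p)$. Yet the projection retraction on the sphere has the full interval.

These are sufficient conditions. They leave open the possibility that $1/L$ always works and that curvature only obstructs the proof. We therefore ask:

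> *Can curvature make gradient descent converge to a strict saddle with a step size below $1/L$, and if so, from which step size on?*

It can, and on many of the usual manifolds the transition has a closed form.

### 1.1 Saddle avoidance with the exponential retraction

Throughout, $\mathcal M$ is a connected Riemannian manifold without boundary, of dimension $d\ge2$. Retractions are smooth and defined on all of $T\mathcal M$. The gradient of a $C^2$ function $f$ is $L$-Lipschitz if $L(f):=\sup_x\|\operatorname{Hess}f(x)\|\le L$. Matrix manifolds carry the Frobenius metric, and the Grassmannian $\mathrm{Gr}(n,p)$ carries the quotient metric.

**Theorem 1.** *Let $\mathcal M$ be one of the following:*

- *a simply connected compact symmetric space, such as a sphere;*
- *$\mathrm{SO}(n)$ with $n\ge4$;*
- *$\mathrm{Gr}(n,p)$ with $2\le p\le n-2$.*

*Fix $\alpha,L>0$. RGD with the exponential map and step size $\alpha$ avoids the strict saddles of every $C^2$ function with $L$-Lipschitz gradient if and only if*
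$$\alpha L\le\frac2\pi\arctan\frac\pi2 .$$
*Otherwise, there is a $C^\infty$ function with $L$-Lipschitz gradient for which RGD converges to a nondegenerate saddle from a nonempty open set.*

The constant depends neither on the dimension nor on the rank of the space. To compare with other geometries, we give it a name.

**Definition 1.** The *threshold* $c(\mathcal M,R)$ is the supremum of all $c\ge0$ such that RGD avoids the strict saddles of every $C^2$ function $f$ whenever $\alpha L(f)<c$.

**Theorem 2.** *If $\mathcal M$ is compact, then $c(\mathcal M,\mathrm{Exp})\le1$, with equality if and only if all sectional curvatures of $\mathcal M$ are nonpositive.*

Theorem 6 below gives the exact threshold of every non-flat compact symmetric space.

### 1.2 Proof ideas

The known intervals come from making the differential of the iteration map invertible everywhere. This looks wasteful for two reasons. Avoidance only needs invertibility almost everywhere, which is the Luzin $N^{-1}$ property. Moreover, a map that does collapse an open set need not send it toward a saddle.

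Our first step is to show that, in the worst case over $f$, nothing is wasted (Theorem 5). Starting from a single singular differential, we modify $f$ along one trajectory while respecting the bound on its Hessian. We turn the limit of the trajectory into a saddle and align its stable manifold with the range of the singular differential. We then solve a Hamilton–Jacobi equation so that an open set lands on that stable manifold.

The threshold thus depends on which vectors can be gradients of functions with $L(f)\le L$. Our second step determines these vectors on compact symmetric spaces (Proposition 1). Up to closure, they are the $v$ for which $t\mapsto\mathrm{Exp}(tv)$ is minimizing on $[0,2/L]$.

### 1.3 Extension to other retractions

The loss in Theorem 2 disappears if long steps are shortened appropriately.

**Theorem 3.** *Let $\mathcal M$ be complete, with sectional curvatures at most $k^2$ for some $k>0$. Define $R_x(0)=x$ and*
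$$R_x(v)=\mathrm{Exp}_x\!\left(\frac{\arctan(k\|v\|)}{k\|v\|}\,v\right).$$
*With this retraction, RGD avoids the strict saddles of every $C^2$ function $f$ whenever $\alpha L(f)<1$.*

No bound on the gradient or on the injectivity radius is needed. On the unit sphere with $k=1$, this retraction is $(x+v)/\|x+v\|$, so we recover the result of Muşat and Boumal for that case.

Common matrix retractions also improve on the exponential map. Below, the polar retraction is $(X+V)(I+V^\top V)^{-1/2}$. The Cayley retraction maps the tangent vector $X\Omega$ to $X(I-\Omega/2)^{-1}(I+\Omega/2)$.

**Theorem 4.** *The following thresholds and bounds hold.*

| Manifold | Retraction | Threshold |
|---|---|---|
| $\mathrm{SO}(n)$, $n\ge4$ | polar | $1$ |
| $\mathrm{SO}(n)$, $n\ge4$ | Cayley | $2/(1+\sqrt{1+\pi^2/4})=0.698\ldots$ |
| $\mathrm{Gr}(n,p)$, $2\le p\le n-2$ | $\operatorname{span}(X+V)$ | $2/(1+\sqrt{1+\pi^2/4})$ |
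| $\mathrm{St}(n,p)$, $p\le n-2$ | exponential | between $0.516$ and $\pi/4$ |
| $\mathrm{St}(n,p)$, $p\le n-2$ | polar | at least $0.83$ |

We do not determine the two Stiefel thresholds exactly. The bounds do remove the decay in $p$, and they show that the polar retraction has the larger threshold.

### 1.4 Related work

**Intervals of step sizes.** Lee et al. (2019) treat RGD with the projection retraction and sufficiently small steps. Zheng and Xia (2022) revisit that analysis and give an explicit step size condition. The closest work is that of Muşat and Boumal (2025). For gradients bounded by $G$ and curvature bounded by $K_{\max}$, their Jacobi field argument yields the condition $\alpha L<\arctan(\kappa)/\kappa$ with $\kappa=G\sqrt{K_{\max}}/L$, together with an injectivity radius condition. Our lower bounds for the exponential map use the same comparison. What we add there is the exact value of $\kappa$ and the converse.

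**Generic step sizes.** For a fixed $f$ and a real-analytic retraction, Muşat and Boumal (2025) prove avoidance for almost every $\alpha$. They also give a Euclidean example with an exceptional step size, which is necessarily at least $1/L$. Their later paper (2026) treats varying step sizes. To our knowledge, no failure below $1/L$ was known for the exponential map.

**Optimal transport.** On a compact manifold, functions with small $C^2$ norm are $\operatorname{dist}^2/2$-concave (Villani, 2009, Thm. 13.5). Glaudo (2018) makes this quantitative and shows that $\operatorname{Hess}f\preceq I$ does not suffice on the two-dimensional sphere. The local effect of curvature is the same as here, although no dynamics are involved. Appendix A gives the sharp bound on the Hessian norm for that problem on non-flat compact symmetric spaces.

## 2 A criterion for saddle avoidance on compact manifolds

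RGD on $f$ with step size $\alpha$ is RGD on $\alpha f$ with step size $1$. It therefore suffices to study the maps
$$g_f(x)=R_x(-\operatorname{grad}f(x)).$$
Let $DR(x,v)[u,w]$ denote the derivative of $R$ along a curve through $(x,v)$ whose base point has velocity $u$ and whose vector has covariant derivative $w$. By the chain rule,
$$Dg_f(x)[u]=DR\big(x,-\operatorname{grad}f(x)\big)\big[u,-\operatorname{Hess}f(x)[u]\big].\tag{1}$$
Since $DR(x,0)[u,w]=u+w$, we have $Dg_f=I-\operatorname{Hess}f$ at critical points.

We use the following result of Lee et al. (2019, Thm. 2), which we call the *avoidance theorem*. Suppose a $C^1$ self-map of a manifold has an invertible differential everywhere. Then almost no trajectory converges to a fixed point at which the differential has an eigenvalue of modulus larger than $1$. Strict saddles of $f$ are such fixed points of $g_f$.

### 2.1 A general theorem

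The criterion involves one object attached to the retraction and one attached to the manifold.

**Definition 2.** The *margin* of $R$ at $(x,v)$ is
$$s(x,v)=\inf\{\|w\| : DR(x,v)[u,w]=0\text{ for some unit vector }u\}.$$
The *gradient body* at $x$ is
$$\mathcal G_x=\{\operatorname{grad}f(x): f\text{ is }C^2\text{ and }L(f)<1\}.$$

The gradient body is convex and symmetric. If $\mathcal M$ is compact, any small change of $\operatorname{grad}f(x)$ is achieved by adding a $C^2$-small smooth function. Hence $\mathcal G_x$ is open, and it is unchanged if we only allow smooth $f$.

**Definition 3.** A retraction is *admissible* if $R\colon T\mathcal M\to\mathcal M$ is a submersion and, for every $v\ne0$, we can write $R_x(v)=\mathrm{Exp}_x(\tilde v)$ with $0<\|\tilde v\|^2\le2\langle v,\tilde v\rangle$.

The exponential map of a complete manifold is admissible, since it is the time-one geodesic flow followed by the bundle projection. For an admissible retraction, a Taylor expansion along $t\mapsto\mathrm{Exp}_x(t\tilde v)$ gives
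$$f(g_f(x))<f(x)\qquad\text{if }L(f)<1\text{ and }\operatorname{grad}f(x)\neq0.\tag{2}$$

**Theorem 5.** *Let $\mathcal M$ be compact, let $R$ be admissible and let $c>0$. The following are equivalent:*

- *(i) $g_f$ avoids the strict saddles of $f$ for every $C^2$ function with $L(f)<c$.*
- *(ii) $Dg_f$ is invertible everywhere for every $C^2$ function with $L(f)<c$.*
- *(iii) $s(x,v)\ge c$ for all $x\in\mathcal M$ and $v\in c\,\mathcal G_x$.*

*If they fail, there is a smooth $f$ with $L(f)<c$ for which a nondegenerate saddle of index one attracts a nonempty open set. The implications (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) need neither compactness nor admissibility.*

Three comments precede the proof.

**Remark 1.** Since $s(x,0)=1$, no admissible retraction on a compact manifold has a threshold above $1$. In that sense, Theorem 3 is optimal.

**Remark 2.** Muşat and Boumal (2025, §7) ask whether requiring invertibility only almost everywhere would permit larger steps. That requirement lies between (ii) and (i). Under the assumptions of Theorem 5, it therefore gives the same interval for guarantees stated in terms of $L$.

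**Remark 3.** Our counterexamples depend on $\alpha$, as they must in view of the results for generic step sizes. They also apply to line-search methods. With $R=\mathrm{Exp}$ and $\alpha L\le1$, each step decreases $f$ by at least $\frac\alpha2\|\operatorname{grad}f\|^2$. Armijo backtracking with initial step $\alpha$ and tolerance at most $1/2$ then always accepts $\alpha$.

### 2.2 Two ways to modify a cost function

The first tool is a standard logarithmic cutoff. It changes a function near a point while preserving a strict Hessian bound.

**Lemma 1.** *Let $f$ be smooth, and let $h$ be smooth near $q$, with the same value and gradient as $f$ at $q$. Fix $\eta>0$. There is a smooth $\chi\colon\mathcal M\to[0,1]$, equal to $1$ near $q$ and with arbitrarily small support, such that $\tilde f=f+\chi\,(h-f)$ satisfies*
$$\|\operatorname{Hess}\tilde f-(1-\chi)\operatorname{Hess}f-\chi\operatorname{Hess}h\|\le\eta .$$
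*In particular, if $L(f)<c$ and $\|\operatorname{Hess}h(q)\|<c$, we can arrange that $L(\tilde f)<c$.*

*Proof.* Let $r=\operatorname{dist}(\cdot,q)$. Take a smooth $\psi\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Set $\chi=\psi(\varepsilon\log r)$. Its support lies in $\{r\le e^{-1/\varepsilon}\}$, and
$$\|\operatorname{grad}\chi\|=O(\varepsilon/r),\qquad\|\operatorname{Hess}\chi\|=O(\varepsilon/r^2).$$
Also, $h-f=O(r^2)$ and $\operatorname{grad}(h-f)=O(r)$. By the product rule, the quantity to be bounded is $O(\varepsilon)$. ∎

Taking for $h-f$ a quadratic form in normal coordinates, we can *reset the Hessian at $q$* to any symmetric operator of norm less than $c$. The gradient at $q$ is unchanged.

The second tool extends a first-order degeneracy at one point to a whole neighborhood.

**Lemma 2.** *Let $R$ be a submersion and let $f$ be smooth. Let $\sigma$ be a smooth function near $g_f(q)$ that vanishes at that point and has nonzero differential there. Assume $D(\sigma\circ g_f)(q)=0$. Then there is a smooth $h$ near $q$, agreeing with $f$ to second order at $q$, such that $\sigma\circ g_h=0$ near $q$.*

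*Proof.* Work in coordinates centered at $q$. For a covector $\zeta$ at $x$, with associated tangent vector $\zeta^\sharp$, let
$$\Phi(x,\zeta)=\sigma\big(R_x(-\operatorname{grad}f(x)-\zeta^\sharp)\big).$$
By assumption, $\Phi(0,0)=0$ and $\partial_x\Phi(0,0)=0$. Since $R$ is a submersion, $D\Phi(0,0)\ne0$. Hence the vector $b=\partial_\zeta\Phi(0,0)$ is nonzero.

Choose a hyperplane $E$ through $0$ that does not contain $b$. The Cauchy problem
$$\Phi(x,D\varphi(x))=0,\qquad\varphi|_E=0,\qquad D\varphi(0)=0$$
is noncharacteristic, so it has a smooth solution near $0$ (Evans, 2010, §3.2). Differentiating the equation at $0$ gives $D^2\varphi(0)\,b=0$. The symmetric form $D^2\varphi(0)$ also vanishes on $E\times E$, so it is zero. Take $h=f+\varphi$. ∎

### 2.3 Proof of the general theorem

Assume (iii) and let $L(f)<c$. If $Dg_f(x)$ were singular, (1) would give $s(x,-\operatorname{grad}f(x))\le L(f)<c$, although $-\operatorname{grad}f(x)\in c\,\mathcal G_x$. Thus (ii) holds, and (i) follows from the avoidance theorem.

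Now assume that (iii) fails, and let $c_0=\min(c,1)$. There are a smooth $f$ and a point $x_0$ with
$$L(f)<c_0\qquad\text{and}\qquad s(x_0,-\operatorname{grad}f(x_0))<c.\tag{3}$$
(If $c>1$, take $f=0$.) The kernels of $DR$ form a vector bundle, so the set $\{s<c\}$ is open. Thus (3) survives small changes of $x_0$ and $C^2$-small changes of $f$. We may therefore assume that $f$ is a Morse function and that $x_0$ is not critical.

We modify $f$ in five steps. Each time, we keep the name $f$ and write $x_t=g_f^t(x_0)$.

**Step 1: make the trajectory converge to a minimizer.** The set where $Dg_f$ is singular is compact. It contains no critical point because $L(f)<1$, and all its points satisfy (3) by (1). If it is nonempty, replace $x_0$ by a minimizer of $f$ on that set.

Using (2), choose $m$ with $f(x_1)<m<f(x_0)$, and let $O=\{f<m\}$. Then $g_f$ maps $O$ into itself and is a local diffeomorphism there.

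By (2), all accumulation points of a trajectory are critical. Its step lengths therefore tend to zero, and it converges because there are finitely many critical points. By the avoidance theorem on $O$, almost every trajectory in $O$ converges to a nondegenerate local minimizer. Moreover, only countably many points of $O$ reach a critical point in finite time.

Since $R$ is an open map, we can find $(x_0',v')$ arbitrarily close to $(x_0,-\operatorname{grad}f(x_0))$ such that the trajectory of $R_{x_0'}(v')\in O$ converges to a nondegenerate local minimizer $x^*$ without reaching it. Add to $f$ a $C^2$-small function supported in $\{f>m\}$ so that $-\operatorname{grad}f(x_0')=v'$. Rename $x_0'$ as $x_0$. Then (3) holds, $x_t\to x^*$, and $x_t\ne x^*$ for all $t$.

**Step 2: linearize the dynamics near $x^*$.** Choose $0<a<\mu<b<c_0$ so that the eigenvalues of $\operatorname{Hess}f$ lie in $(a,b)$ on a small closed ball $B$ around $x^*$, with $x_0\notin B$.

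Consider any function $\tilde f$ that is critical at $x^*$ and has Hessian eigenvalues in $(a,b)$ on $B$. Integrating its Hessian along radial geodesics gives, in normal coordinates,
$$g_{\tilde f}(x)=(I-H_x)x+O(|x|^2),\qquad aI\preceq H_x\preceq bI.$$
The implied constant does not depend on $\tilde f$. If $B$ is small enough, all such functions therefore satisfy
$$\tfrac{1-b}2|x|\le|g_{\tilde f}(x)|\le(1-\tfrac a2)|x|\qquad\text{on }B.\tag{4}$$

Use Lemma 1, with support inside $B$, to reset the Hessian at $x^*$ to $\mu I$ while keeping the eigenvalues in $(a,b)$ on $B$. The trajectory is unchanged until it enters $B$. By (4), it still converges to $x^*$ without reaching it. By (2), its points are distinct.

Now $Dg_f(x^*)=\lambda I$ with $\lambda=1-\mu\in(0,1)$. A smooth local contraction with this differential has no resonances, so it is smoothly conjugate to its linear part (Sternberg, 1957). This provides a chart $z=(z_1,\dots,z_d)$ centered at $x^*$, with a ball as its image, such that
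$$z\circ g_f=\lambda z .$$
In this chart, the tail of the trajectory lies on a line. After a linear change of coordinates and a restriction to a smaller ball, we may assume that:

- $Dz(x^*)$ is an isometry;
- the iterates in the chart lie in $\{z_d=0\}$;
- $x_0$ is outside the closure of the chart domain.

**Step 3: align the differentials.** This step is in the spirit of Franks' lemma (1971): we change the differentials along the trajectory, but not the trajectory. Each reset is supported away from $x^*$ and from the other iterates, and keeps $L(f)<c$.

We use one fact from linear algebra. Given a unit vector $u$ and any vector $w$, some symmetric operator of norm $\|w\|$ maps $u$ to $w$, namely a multiple of a reflection.

By (3), there are a unit vector $u$ and a vector $w$ with $\|w\|<c$ such that $(u,w)$ is in the kernel of $DR(x_0,-\operatorname{grad}f(x_0))$. Reset the Hessian at $x_0$, away from the chart, so that it maps $u$ to $-w$. Then $Dg_f(x_0)$ is singular.

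For large $t$, adding a symmetric operator $\Delta$ to the Hessian at $x_t$ changes $Dg_f(x_t)$, in the chart, to
$$\lambda I-A_t\Delta,\qquad\text{where }A_t=DR(x_t,-\operatorname{grad}f(x_t))[0,\cdot\,].$$
As $t\to\infty$, we have $A_t\to I$ and $\operatorname{Hess}f(x_t)\to\mu I$, and the metric at $x_t$ tends to the Euclidean one. So, for large $t$, every $\Delta$ of norm at most $\delta=(c-\mu)/2$ is allowed. For a covector $\xi$, the covectors $\xi A_t\Delta$ then fill the Riemannian ball of radius $\delta\|\xi A_t\|$.

Hence there is $T\ge1$ with the following property. For $t\ge T$ and Euclidean unit covectors $\xi,\xi'$ with $|\xi-\xi'|\le\delta/2$, an allowed reset at $x_t$ achieves $\xi\,Dg_f(x_t)=\lambda\xi'$.

Since $Dg_f^T(x_0)$ is singular, some unit covector $\xi_T$ annihilates its range. Since $d\ge2$, we can join it to $\xi_N=Dz_d$ by unit covectors $\xi_T,\dots,\xi_N$, with $N>T$ and consecutive distances at most $\delta/2$.

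Let $B'=\{|z|<\rho\}$, where $|z(x_N)|<\rho<|z(x_{N-1})|$. Its closure contains none of $x_0,\dots,x_{N-1}$. For $T\le t<N$, reset the Hessian at $x_t$, away from $B'$, so that $\xi_{t+1}Dg_f(x_t)=\lambda\xi_t$. The chain rule gives
$$D(z_d\circ g_f^N)(x_0)=0.\tag{5}$$

**Step 4: turn $x^*$ into a saddle.** Apply Lemma 1 at $x^*$, inside $B'$, with $h=f-\mu z_d^2$. The Hessian at $x^*$ becomes $\operatorname{diag}(\mu,\dots,\mu,-\mu)$, and still $L(f)<c$.

The added term $-\mu\chi z_d^2$ has zero gradient on $W=B'\cap\{z_d=0\}$. So $g_f$ still acts on $W$ as multiplication by $\lambda$. Every point of $W$ therefore converges to the saddle $x^*$, and $x_N\in W$.

**Step 5: send an open set into $W$.** For $0\le t\le N$, define $\sigma_t=z_d\circ g_f^{N-t}$ near $x_t$. Each $\sigma_t$ vanishes at $x_t$. We have $D\sigma_N(x_N)\ne0$, whereas $D\sigma_0(x_0)=0$ by (5). Pick $t$ with
$$D\sigma_t(x_t)=0\qquad\text{and}\qquad D\sigma_{t+1}(x_{t+1})\ne0.$$
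Lemma 2 provides $h$, agreeing with $f$ to second order at $x_t$, such that $\sigma_{t+1}\circ g_h=0$ near $x_t$.

Use Lemma 1 to replace $f$ by $h$ near $x_t$, away from $B'$ and from the other iterates. The resulting function satisfies $L(f)<c$, and $g_f^{N-t}$ maps a neighborhood of $x_t$ into $W$. That neighborhood converges to $x^*$, so (i) fails. ∎

## 3 Thresholds for the exponential retraction

In this section, $\mathcal M$ is complete and $R=\mathrm{Exp}$.

### 3.1 Jacobi fields and the margin

Let $\mathcal K_v$ be the symmetric operator $u\mapsto\operatorname{Rm}(u,v)v$, where $\operatorname{Rm}$ is the curvature tensor. Along $\gamma(t)=\mathrm{Exp}_x(tv)$, Jacobi fields satisfy $J''=-\mathcal K_{\gamma'}J$. The field with $J(0)=u$ and $J'(0)=w$ has $J(1)=DR(x,v)[u,w]$. The margin is thus the infimum of $\|J'(0)\|$ over Jacobi fields with $\|J(0)\|=1$ and $J(1)=0$.

The next lemma is the classical index form comparison. At $\theta=0$, formulas are understood as limits.

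**Lemma 3.** *Let $0\le\theta<\pi/2$.*

- *(a) If $\mathcal K_{\gamma'(t)}\preceq\theta^2I$ on $[0,1]$, then $s(x,v)\ge\theta\cot\theta$.*
- *(b) If a parallel unit field $u$ satisfies $\mathcal K_{\gamma'}u=\theta^2u$ on $[0,1]$, then $s(x,v)\le\theta\cot\theta$.*

*Proof.* Work in a parallel frame. For a unit vector $u$, let
$$J_\theta(t)=\frac{\sin(\theta(1-t))}{\sin\theta}\,u.$$
In case (b), this is a Jacobi field with $\|J_\theta'(0)\|=\theta\cot\theta$.

In case (a), let $J$ be a Jacobi field with $J(0)=u$ and $J(1)=0$. Integration by parts gives
$$\|J'(0)\|\ge-\langle J'(0),u\rangle=\int_0^1\big(\|J'\|^2-\langle\mathcal K_{\gamma'}J,J\rangle\big)\ge\int_0^1\big(\|J'\|^2-\theta^2\|J\|^2\big).$$
Write $J=J_\theta+Y$, where $Y$ vanishes at both ends. In the last integral, $J_\theta$ contributes $\theta\cot\theta$ and the cross term vanishes. The contribution of $Y$ is nonnegative by Wirtinger's inequality. ∎

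We will combine this lemma with the following identity, valid for $\kappa>0$:
$$c=\frac{\arctan\kappa}{\kappa}\ \text{ and }\ \theta=c\kappa\qquad\Longrightarrow\qquad\theta\cot\theta=c.\tag{6}$$

*Proof of Theorem 2.* The upper bound is Remark 1. If curvature is nonpositive, Lemma 3(a) with $\theta=0$ gives $s\ge1$ everywhere, so the threshold is $1$.

Otherwise, some $\mathcal K_v$ has a unit eigenvector $u$ with eigenvalue $\nu>0$. For small $\varepsilon$, consider the Jacobi field along $\mathrm{Exp}_x(t\varepsilon v)$ with $J(0)=u$ and $J(1)=0$. It satisfies $J(t)=(1-t)u+O(\varepsilon^2)$, so Taylor's formula gives
$$J'(0)=-u-\int_0^1(1-t)J''(t)\,dt=-\Big(1-\frac{\nu\varepsilon^2}3\Big)u+O(\varepsilon^3).$$
Fix $\varepsilon$ so small that $s(x,\varepsilon v)<1$ and $\varepsilon v\in\frac12\mathcal G_x$. Then condition (iii) of Theorem 5 fails for some $c<1$. ∎

### 3.2 The case of symmetric spaces

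Let $\mathcal M$ be a compact symmetric space with base point $o$. Its curvature tensor is parallel and its sectional curvatures are nonnegative. Define
$$\theta(v)=\|\mathcal K_v\|^{1/2},\qquad\mathcal S_o=\{v\in T_o\mathcal M:\operatorname{dist}(o,\mathrm{Exp}_o(v))=\|v\|\}.$$
By Lemma 3, $s(x,v)=\theta(v)\cot\theta(v)$ whenever $\theta(v)<\pi/2$.

**Theorem 6.** *Let $\mathcal M$ be a non-flat compact symmetric space, and let $\kappa=\frac12\max_{v\in\mathcal S_o}\theta(v)$. Then $0<\kappa\le\pi/2$ and*
$$c(\mathcal M,\mathrm{Exp})=\frac{\arctan\kappa}{\kappa}.$$
*Moreover, $Dg_f$ is invertible everywhere whenever $L(f)\le c(\mathcal M,\mathrm{Exp})$, so avoidance also holds at the threshold.*

Before proving this, we deduce the first theorem.

*Proof of Theorem 1.* By Theorems 5 and 6, it suffices to check that $\kappa=\pi/2$. The first conjugate point along $\mathrm{Exp}_o(tv)$ occurs at $t=\pi/\theta(v)$. In a simply connected compact symmetric space, geodesics minimize up to their first conjugate point (Crittenden, 1962). Hence $\kappa=\pi/2$ in that case.

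On $\mathrm{SO}(n)$, let $\omega_1\ge\omega_2\ge\dots\ge0$ be the rotation speeds of a skew-symmetric matrix $\Omega$. Then $\mathcal K_\Omega=-\frac14\operatorname{ad}_\Omega^2$, and
$$\theta(\Omega)=\tfrac12(\omega_1+\omega_2),\qquad\mathcal S_o=\{\omega_1\le\pi\}.\tag{7}$$
On $\mathrm{Gr}(n,p)$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of a horizontal vector $V$. The formulas for curvature and distance (Bendokat et al., 2024) give $\mathcal K_VU=UV^\top V+VV^\top U-2VU^\top V$ and
$$\theta(V)=\sigma_1+\sigma_2,\qquad\mathcal S_o=\{\sigma_1\le\pi/2\}.\tag{8}$$
In the stated dimensions, the maximum of $\theta$ on $\mathcal S_o$ is $\pi$ in both cases. ∎

**Remark 4.** For $\mathrm{SO}(3)$ and real projective spaces, (7) and (8) hold with $\omega_2=0$ and $\sigma_2=0$. Their threshold is therefore $\frac4\pi\arctan\frac\pi4=0.847\ldots$

To prove Theorem 6, we need the gradient body. Closed geodesics constrain it on any manifold.

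**Lemma 4.** *Let $z\neq0$, and assume $t\mapsto\mathrm{Exp}_x(tz)$ is $1$-periodic. If $f$ is $C^2$ with $L(f)\le1$, then $|\langle\operatorname{grad}f(x),z\rangle|<\|z\|^2/4$.*

*Proof.* The function $\varphi(t)=f(\mathrm{Exp}_x(tz))$ is periodic, so
$$\varphi'(0)=\int_0^1(t-\tfrac12)\varphi''(t)\,dt.$$
Now use $|\varphi''|\le\|z\|^2$. Equality would force $\varphi''$ to jump at $t=1/2$. ∎

On symmetric spaces, there are no further constraints.

**Proposition 1.** *On a compact symmetric space, $\overline{\mathcal G_o}=\frac12\mathcal S_o$. Moreover, if $f$ is $C^2$ with $L(f)\le1$, then $2t\operatorname{grad}f(o)\in\mathcal S_o$ for some $t>1$.*

*Proof.* Let $G$ be the identity component of the isometry group, and let $K$ be the stabilizer of $o$. Every vector of $T_o\mathcal M$ lies in a maximal abelian subspace $\mathfrak a$. We use the following standard facts about $e=\mathrm{Exp}_o|_{\mathfrak a}$ (Helgason, 1978, Ch. V and VII):

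- The map $e$ is a totally geodesic isometric immersion. There is a lattice $\Gamma\subset\mathfrak a$ such that $e(H)=e(H')$ exactly when $H-H'\in\Gamma$.
- Every $K$-orbit meets $e(\mathfrak a)$.
- For a dense set of $H$, called regular, the normal space to the orbit $K\cdot e(H)$ at $e(H)$ is $De(H)[\mathfrak a]$.

*Reduction to $\mathfrak a$.* For a bounded continuous function $\psi$ on $\mathcal M$ or on $\mathfrak a$, let
$$Q\psi(x)=\min_y\big[\psi(y)+\tfrac12\operatorname{dist}(x,y)^2\big].$$
If $\psi$ is $K$-invariant on $\mathcal M$, so is $Q\psi$. We claim that in this case
$$(Q\psi)\circ e=Q(\psi\circ e).\tag{9}$$
The inequality $\le$ holds because $e$ is $1$-Lipschitz. For the reverse, let $H$ be regular and let $y$ attain the minimum for $x=e(H)$. By invariance, $x$ is a closest point to $y$ in the orbit $K\cdot x$. A minimizing geodesic from $x$ to $y$ is thus normal to the orbit, so it has the form $t\mapsto e(H+tY)$. This proves $\ge$ for regular $H$, and continuity does the rest.

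The same argument with $y=o$ gives $\operatorname{dist}(o,e(H))=\operatorname{dist}(H,\Gamma)$. Hence $\mathcal S_o\cap\mathfrak a$ is the Voronoi polytope
$$\mathcal V=\{H\in\mathfrak a:\langle H,z\rangle\le\tfrac12\|z\|^2\text{ for all }z\in\Gamma\}.$$

*Gradients lie in $\frac12\mathcal S_o$.* Let $L(f)\le1$, and choose $\mathfrak a$ to contain $\operatorname{grad}f(o)$. Lemma 4, applied to each nonzero $z\in\Gamma$, places $2\operatorname{grad}f(o)$ in the interior of $\mathcal V$. This proves the second claim and one inclusion.

*An extremal function.* For the other inclusion, we use a regularization in the style of Lasry and Lions (1986). Let
$$F=-Q\big(-\tfrac14\operatorname{dist}(o,\cdot)^2\big),\qquad\phi=F\circ e.$$
By (9) and an expansion of the squares,
$$\phi(H)-\tfrac12\|H\|^2=\max_{Z\in\mathfrak a}\,\min_{z\in\Gamma}\Big[-\tfrac14\|Z-2H\|^2-\tfrac12\langle Z,z\rangle+\tfrac14\|z\|^2\Big].\tag{10}$$
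The bracket is jointly concave in $(H,Z)$, so (10) is concave in $H$. Thus, at every point, $\phi$ is touched from above by a function of the form $\text{const}+\frac12\|\cdot-Y\|^2$. Equivalently, $\phi=Q(-Q(-\phi))$. By (9) and $K$-invariance, $F=Q(-Q(-F))$ on $\mathcal M$.

So $F$ is both a maximum of functions $\text{const}-\frac12\operatorname{dist}(\cdot,y)^2$ and a minimum of functions $\text{const}+\frac12\operatorname{dist}(\cdot,y)^2$. In nonnegative curvature, Toponogov's theorem shows that $\operatorname{dist}(\gamma(t),y)^2-t^2$ is concave along every unit-speed geodesic $\gamma$. Hence $F(\gamma(t))+t^2/2$ is convex and $F(\gamma(t))-t^2/2$ is concave.

Averaging the translates of $F$ against a smooth approximate identity on $G$ preserves both properties. This yields smooth functions $F_j\to F$, uniformly, with $L(F_j)\le1$. The uniform Hessian bound makes the convergence $C^1$. Therefore $F$ is $C^1$, and $\operatorname{grad}F(x)\in\overline{\mathcal G_x}$ for every $x$.

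*Its gradient.* The gradient of $F$ is normal to the $K$-orbits. Thus
$$\operatorname{grad}F(e(H))=De(H)[\nabla\phi(H)],$$
first for regular $H$ and then for all $H$ by continuity.

Taking $z=0$ shows that (10) is at most $0$. Taking $Z=2H$ shows that it equals $0$ when $2H\in\mathcal V$. For such $H$, we conclude that $\nabla\phi(H)=H$. Translation along the geodesic $t\mapsto e(tH)$ is an isometry of $\mathcal M$ that carries $De(H)[H]$ back to $H\in T_o\mathcal M$. Hence $H\in\overline{\mathcal G_o}$. Since $\mathfrak a$ was arbitrary, $\frac12\mathcal S_o\subseteq\overline{\mathcal G_o}$. ∎

*Proof of Theorem 6.* We have $\kappa>0$ because $\mathcal M$ is not flat. We have $\kappa\le\pi/2$ because geodesics do not minimize past a conjugate point. Let $c_*=\arctan(\kappa)/\kappa$.

If $L(f)\le c_*$, Proposition 1 and homogeneity give $\theta(\operatorname{grad}f(x))<c_*\kappa$ for all $x$. Since $\theta\cot\theta$ is decreasing, (6) yields $s(x,-\operatorname{grad}f(x))>c_*\ge L(f)$. By (1), $Dg_f(x)$ is invertible.

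If $c>c_*$, Proposition 1 provides $v\in c\,\mathcal G_o$ with $\theta(v)=c_*\kappa$. Then $s(o,v)=c_*<c$, and Theorem 5 shows that avoidance fails. ∎

### 3.3 The case of Stiefel manifolds

We now prove the fourth row of Theorem 4. The dependence on $p$ disappears once the gradient is measured in operator norm.

The geodesic equation on $\mathrm{St}(n,p)$ is $\ddot X=-X\dot X^\top\dot X$ (Edelman et al., 1998). The second fundamental form is therefore $\mathrm{II}(U,V)=-X\operatorname{sym}(U^\top V)$.

*Lower bound.* Write $V\in\mathcal G_X$ as $X\Omega+V_\perp$, with $\Omega$ skew-symmetric and $X^\top V_\perp=0$. The following initial velocities generate $2\pi$-periodic geodesics:

- $ab^\top$, for unit vectors $a,b$ with $X^\top a=0$;
- $X(b_1b_2^\top-b_2b_1^\top)$, for orthonormal $b_1,b_2$.

Lemma 4 gives $|a^\top V_\perp b|\le\pi/2$ and $|b_1^\top\Omega b_2|\le\pi/2$. Since $V^\top V=\Omega^\top\Omega+V_\perp^\top V_\perp$, we obtain
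$$\|V\|_{\rm op}\le\pi/\sqrt2\qquad\text{for all }V\in\mathcal G_X.\tag{11}$$

Along a geodesic, $S=\dot X^\top\dot X$ satisfies $\dot S=AS-SA$ with $A=X^\top\dot X$ skew-symmetric. So $\|\dot X\|_{\rm op}$ is constant. By the Gauss equation,
$$\langle\mathcal K_VU,U\rangle=\operatorname{tr}(U^\top UV^\top V)-\|\operatorname{sym}(U^\top V)\|^2\le\|V\|_{\rm op}^2\|U\|^2.$$
Lemma 3(a) and (6), with $\kappa=\pi/\sqrt2$, now verify condition (iii) of Theorem 5 for $c=\arctan(\kappa)/\kappa>0.516$.

*Upper bound.* For unit vectors $a,b$, let $f(X)=a^\top Xb$. The geodesic equation gives $L(f)\le1$. At a point with $X^\top a=0$, the gradient is $ab^\top$.

This vector is tangent to the submanifold obtained by moving $Xb$ while fixing $X(I-bb^\top)$. That submanifold is a totally geodesic unit sphere of dimension $n-p\ge2$. Lemma 3(b) gives $s(X,\frac\pi4ab^\top)\le\frac\pi4$, so (iii) fails for every $c>\pi/4$. ∎

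## 4 Thresholds for other retractions

### 4.1 A damped exponential map

*Proof of Theorem 3.* The map $R$ is a smooth retraction because $\arctan(r)/r$ is an even analytic function with value $1$ at $0$. By Theorem 5, it suffices to show that $s(x,v)\ge1$ for $v\ne0$.

Let $\theta=\arctan(k\|v\|)$, so that $R_x(v)=\mathrm{Exp}_x(\tilde v)$ with $\tilde v=(\theta\cot\theta)\,v$. Split vectors into components parallel and orthogonal to $v$. If $v$ has covariant derivative $w$, then $\tilde v$ has covariant derivative
$$\tilde w=(\cos^2\theta)\,w^\parallel+(\theta\cot\theta)\,w^\perp .$$
Suppose $DR(x,v)[u,w]=0$. Then the Jacobi field along $\mathrm{Exp}_x(t\tilde v)$ with initial data $(u,\tilde w)$ vanishes at $t=1$. So do its tangential and normal parts, which are Jacobi fields themselves.

The tangential part gives $u^\parallel+(\cos^2\theta)w^\parallel=0$, hence $\|w^\parallel\|\ge\|u^\parallel\|$. For the normal part, Lemma 3(a) applies because $k\|\tilde v\|=\theta$. It gives $\|\tilde w^\perp\|\ge(\theta\cot\theta)\|u^\perp\|$, hence $\|w^\perp\|\ge\|u^\perp\|$. Thus $\|w\|\ge\|u\|$. ∎

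### 4.2 Rotation groups and Grassmannians

We prove the first three rows of Theorem 4.

These three retractions are equivariant under a transitive group, so they are submersions. Each equals $\mathrm{Exp}_x(\tilde v)$, where $\tilde v$ is obtained by shrinking the rotation speeds or singular values of $v$. These become $\arctan\omega_j$, $2\arctan(\omega_j/2)$ and $\arctan\sigma_j$, respectively. So all three retractions are admissible, and by Remark 1 we only need to test condition (iii) for $c\le1$.

On $\mathrm{SO}(n)$, consider a curve $(X,X\Omega)$ in the tangent bundle with $X'=XU$. The covariant derivative of $X\Omega$ is $XW$, where
$$W=\Omega'+\tfrac12(U\Omega-\Omega U).$$
Let $\mathrm ia_1,\dots,\mathrm ia_n$ be the eigenvalues of $\Omega$. On skew-symmetric matrices, $U\mapsto\Omega U\Omega$ is self-adjoint, with eigenvalues $a_ja_l$ for $j<l$.

*Polar retraction.* Here $R_X(X\Omega)=XC$, with $C=(I+\Omega)P^{-1}$ and $P=(I-\Omega^2)^{1/2}$. If $(XC)'=0$, then $C'=-UC$. Differentiate the identity $C^2=2(I-\Omega)^{-1}-I$ and multiply by $I-\Omega$ on both sides. This gives
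$$2\Omega'=-(I-\Omega)U(I+\Omega)-PUP,$$
that is,
$$-W=\tfrac12(U+PUP-\Omega U\Omega).$$
The right-hand side is a self-adjoint operator in $U$, with eigenvalues
$$\tfrac12\Big(1+\sqrt{1+a_j^2}\sqrt{1+a_l^2}-a_ja_l\Big).$$
They are at least $1$ by the Cauchy–Schwarz inequality. So the threshold is $1$.

*Cayley retraction.* Now $C=2(I-\Omega/2)^{-1}-I$. The condition $C'=-UC$ is equivalent to $\Omega'=-(I-\Omega/2)U(I+\Omega/2)$, that is,
$$-W=U-\tfrac14\Omega U\Omega .$$
By Proposition 1 and (7), the closure of $c\,\mathcal G_X$ is $\{\omega_1\le c\pi/2\}$. On that set the margin is $1-\omega_1\omega_2/4$. Condition (iii) therefore reads
$$1-\frac{\pi^2c^2}{16}\ge c,\qquad\text{that is,}\qquad c\le\frac2{1+\sqrt{1+\pi^2/4}}.\tag{12}$$

*Grassmannian.* Use horizontal lifts $U,V,W$ at $X\in\mathrm{St}(n,p)$, so that $X'=U$ and $V'=W-XU^\top V$. The span of $X+V$ is stationary exactly when
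$$U+W-XU^\top V=(X+V)Z$$
for some matrix $Z$. Multiplying by $X^\top$ gives $Z=-U^\top V$. The condition is thus $-W=U+VU^\top V$.

The operator $U\mapsto VU^\top V$ is self-adjoint. A singular value decomposition of $V$ shows that its least eigenvalue is $-\sigma_1\sigma_2$. By Proposition 1 and (8), the closure of $c\,\mathcal G_X$ is $\{\sigma_1\le c\pi/4\}$. On that set the margin is $1-\sigma_1\sigma_2$, and condition (iii) is again (12). ∎

### 4.3 The polar retraction on Stiefel manifolds

It remains to prove the last row of Theorem 4. Let $V\in0.83\,\mathcal G_X$. Write $X+V=YP$, where $Y=R_X(V)$ and $P=(I+V^\top V)^{1/2}$. By (11), the eigenvalues of $P$ lie in $[1,2.1]$.

Suppose $DR(X,V)[U,W]=0$ with $\|U\|=1$, and let $N=\operatorname{sym}(U^\top V)$. Differentiating $X+V=YP$ gives $U+W-XN=YP'$.

Let $\Lambda$ be the symmetric solution of $P\Lambda+\Lambda P=2P'$, and let $E=\frac12(\Lambda P-P\Lambda)$. Then $P'=P\Lambda+E$, so
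$$U+W-XN=(X+V)\Lambda+YE.\tag{13}$$
In an eigenbasis of $P$, we see that $\|E\|\le\beta\|\Lambda\|$ with $\beta=0.55$.

Take the inner product of (13) with the normal vector $X\Lambda$. Since $X^\top V$ is skew-symmetric,
$$-\langle N,\Lambda\rangle=\|\Lambda\|^2+\langle X\Lambda,YE\rangle\ge(1-\beta)\|\Lambda\|^2 .$$
Next take the inner product of (13) with the tangent vector $U$:
$$1+\langle U,W\rangle=\langle N,\Lambda\rangle+\langle U,YE\rangle\le-(1-\beta)\|\Lambda\|^2+\beta\|\Lambda\|\le\frac{\beta^2}{4(1-\beta)}<0.17 .$$
Hence $\|W\|>0.83$, and condition (iii) holds with $c=0.83$. ∎

## 5 Perspectives

Three questions remain open.

- **Exact Stiefel thresholds.** Theorem 5 reduces the exponential case to the gradient body and a linear differential equation. Our description of the gradient body relies on symmetry, and we do not know its analogue for $\mathrm{St}(n,p)$.
- **Homogeneous spaces.** Every compact symmetric space has $c(\mathcal M,\mathrm{Exp})\ge0.639$. Is there a universal positive lower bound for compact homogeneous spaces?
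- **The size of the basin.** Our construction gives an open set, but no useful bound on its volume. How large can that volume be, as a function of $\alpha L$?

## A Proximal point algorithm on compact symmetric spaces

Muşat and Boumal (2025, App. C) analyze the proximal point algorithm on Hadamard manifolds by viewing its iteration map as the inverse of a gradient ascent step. The same viewpoint shows that our threshold also governs the map
$$\operatorname{prox}(x)=\operatorname*{argmin}_y\Big[f(y)+\frac1{2\alpha}\operatorname{dist}(x,y)^2\Big].$$

**Theorem 7.** *Let $\mathcal M$ be a non-flat compact symmetric space, and let $c_*=c(\mathcal M,\mathrm{Exp})$. If $f$ is $C^2$ and $\alpha L(f)\le c_*$, then $\operatorname{prox}$ is a $C^1$ diffeomorphism and its iterates avoid the strict saddles of $f$. For every $c>c_*$, there is a smooth $f$ with $\alpha L(f)<c$ for which $\operatorname{prox}$ is neither single-valued nor onto.*

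*Proof.* Normalize to $\alpha=1$. If $y\in\operatorname{prox}(x)$, then a minimizing geodesic from $y$ to $x$ minimizes
$$f(\gamma(0))+\frac12\int_0^1\|\gamma'\|^2\tag{14}$$
among curves ending at $x$. The first variation gives $\gamma'(0)=\operatorname{grad}f(y)$. Hence $x=g_{-f}(y)$.

If $L(f)\le c_*$, then $g_{-f}$ is a local diffeomorphism by Theorem 6. It is a covering map by compactness. It is homotopic to the identity, so it has one sheet. Thus $\operatorname{prox}=g_{-f}^{-1}$. At a strict saddle, its differential $(I+\operatorname{Hess}f)^{-1}$ has an eigenvalue larger than $1$, and the avoidance theorem applies.

Now let $c_*<c'<c$. By Proposition 1 and Lemma 1, there is a smooth $f$ with
$$L(f)<c,\qquad\theta(\operatorname{grad}f(o))=c_*\kappa,\qquad\operatorname{Hess}f(o)=-c'I.$$
Consider the geodesic $t\mapsto\mathrm{Exp}_o(t\operatorname{grad}f(o))$ and the field $J_\theta$ of Lemma 3(b) along it. By (6), the second variation of (14) in that direction equals $c_*-c'<0$. So $o$ is not in the image of $\operatorname{prox}$.

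If $\operatorname{prox}$ were single-valued, it would be continuous because its graph is closed, and injective because $g_{-f}$ is a left inverse. Invariance of domain would then make it onto, a contradiction. ∎

The function $-\alpha f$ is $\operatorname{dist}^2/2$-concave exactly when $\operatorname{prox}$ is onto (Glaudo, 2018, Lem. 4.1). Hence, on these spaces, $c_*$ is also the largest bound on the Hessian norm that guarantees $\operatorname{dist}^2/2$-concavity.
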